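# A Series Test for Anytime Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Can a learner with a continuum of options keep pace, for all time, with almost every one of them? In the *multi-armed bandit* problem [2], the learner picks one strategy per trial and sees only that strategy's cost. Its *regret* $R(x,T)$ is the expected amount by which its total cost in the first $T$ trials exceeds that of strategy $x$. With a continuum of strategies and arbitrary costs in $[0,1]$, this cannot be made small for every $x$. Kleinberg [10] therefore placed a probability measure $\mu$ on the strategies and excused a set of measure $\varepsilon$. His *anytime* algorithm knows neither $T$ nor $\varepsilon$. Against any oblivious adversary, it has regret $O(T^{2/3}\log^2(T)/\varepsilon)$ relative to the remaining strategies.

Related guarantees have been studied in three settings.

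- With full information, the optimal regret relative to all but an $\varepsilon$ fraction of the strategies has order $\sqrt{T\log(1/\varepsilon)}$ [4, 12].
- Bandits with i.i.d. costs and an $\varepsilon$ fraction of good strategies are studied in [3, 6, 9, 14]. Regret $\tilde O(\sqrt{T/\varepsilon})$ is attainable when $\varepsilon$ is known. For unknown $\varepsilon$, Zhu and Nowak [14] found the optimal trade-off up to logarithmic factors; it includes the bound $\tilde O(\sqrt T/\varepsilon)$.
- For finite or countable strategy sets, one can give each strategy its own regret bound [11, 13]. Lattimore [11] characterized the attainable bounds, up to constants, for finitely many strategies with i.i.d. costs.

These results leave aside a requirement in Kleinberg's Definition 2.5: *one* exceptional set must serve for *all* large $T$. For i.i.d. costs this makes no difference, since the ranking of the strategies is fixed. An adversary, however, can let different strategies lead at different times. The distinction is that between convergence in measure and convergence almost everywhere.

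The analysis in [10] constructs a set that depends on $T$. We show that, with a single set, the algorithm of [10] can miss its stated convergence time by a polynomial factor. Our main result determines exactly which growth rates a single set allows.

**Theorem 1.1.** *Let $\mu$ be atomless and let $f:\mathbb N\to(0,\infty)$ be nondecreasing.*

1. *If $\sum_T f(T)^{-2}=\infty$, then for every algorithm there is an oblivious adversary such that $\limsup_T R(x,T)/f(T)=\infty$ for almost every $x$.*
2. *If $\sum_T f(T)^{-2}<\infty$, then there are an algorithm and a constant $C_f$ with the following property. For every oblivious adversary and every $\varepsilon\in(0,1)$, all $x$ outside a set of measure at most $\varepsilon$ satisfy*
$$R(x,T)\le C_f\,\varepsilon^{-1}\log^2(2/\varepsilon)\,f(T)\qquad\text{for all }T\ge1.$$

Thus regret $O(\sqrt{T\log T}\,\log\log T)$ can be guaranteed relative to almost every strategy, while $O(\sqrt{T\log T\log\log T})$ cannot be guaranteed even on a set of positive measure. In contrast, $O(\sqrt T)$ is attainable, with a constant depending on $x$ or $\varepsilon$, if $\mu$ is discrete, if the costs are i.i.d., or if the exceptional set may depend on $T$ (Corollary 4.4). In particular, the two settings of [10], countable sets and general probability spaces, admit different rates.

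We also determine the best dependence on $T$ for every power of $1/\varepsilon$ but one.

**Theorem 1.2.** *Let $\mu$ and $f$ be as above. Consider the guarantee that, for every oblivious adversary and every $\varepsilon\in(0,1)$, all $x$ outside a set of measure at most $\varepsilon$ satisfy $R(x,T)=O(\varepsilon^{-\gamma}f(T))$ for all $T$.*

1. *For $0<\gamma<1$, it is attainable if and only if $f(T)=\Omega(T^{1/(1+\gamma)})$.*
2. *For $\gamma>1$, it is attainable if and only if $\sum_T f(T)^{-2}<\infty$.*
3. *For $\gamma=1$, it is attainable for $f(T)=\sqrt T\log(2T)$ and not for $f(T)=\sqrt{T\log(2T)}$.*

We do not close the gap in part 3. All results concern expected regret and oblivious adversaries.

The main difficulty is to show that the lower bound is sharp. A union bound over time is too wasteful. To control the regret to within $D$ over $n$ trials it uses $n/D$ checkpoints, and even an optimal bound at each checkpoint then gives $D\approx n^{2/3}$. We prove instead a *maximal inequality* (Theorem 4.1), which controls all $n$ times with no additional logarithmic factor. It holds for an algorithm that retains three quarters of any estimated lead it gains over a sampled strategy.

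Several ingredients of this algorithm are borrowed. Sampling from $\mu$ is from [10], and implicitly normalized inverse-square weights are from Audibert and Bubeck [1]. Unequal regret allowances $a_j$, at total price $\sum_j n/a_j$, are from Lattimore [11]. Biased estimates that offset variance terms appear in [2, 7]. Retaining a fraction of a running maximum is a device from finance and sequential testing [5, 8]. The lower bound applies the information-theoretic argument of [2] repeatedly. To our knowledge, the series test and the maximal inequality are new.

Section 2 gives the definitions, and Section 3 gives the counterexample for the algorithm of [10]. Section 4 proves the maximal inequality and the upper bounds. Section 5 proves the lower bounds.

## 2 Definitions

### 2.1 Algorithms, adversaries and regret

Throughout, $(\mathcal S,\mu)$ is a probability space of strategies, all maps are assumed jointly measurable, and $z^+=\max\{z,0\}$.

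**Definition 2.1. (Adversary, algorithm, regret)** An *oblivious adversary* is a random sequence of cost functions $c_t:\mathcal S\to[0,1]$. An *algorithm* chooses $x_t\in\mathcal S$ as a function of $c_1(x_1),\dots,c_{t-1}(x_{t-1})$ and a random seed independent of the adversary. Write
$$L_T(x)=\mathbf E\sum_{t=1}^Tc_t(x),\qquad R(x,T)=\mathbf E\sum_{t=1}^Tc_t(x_t)-L_T(x).$$

### 2.2 Guarantees with a single exceptional set

**Definition 2.2. (Convergence time [10])** An algorithm has *convergence time* $\tau(\varepsilon,\delta)$ if, for all $\varepsilon,\delta>0$ and every oblivious adversary, some set $U$ of measure at least $1-\varepsilon$ satisfies $R(x,T)<\delta T$ for all $x\in U$ and all $T>\tau(\varepsilon,\delta)$.

**Definition 2.3. (Rate, uniform regret)** A *rate* is a nondecreasing function $f:\mathbb N\to(0,\infty)$. An algorithm has *uniform regret* $O(g(\varepsilon)f(T))$ if there is a constant $C$ such that, for every $\varepsilon\in(0,1)$ and every oblivious adversary, some set $U$ of measure at least $1-\varepsilon$ satisfies $R(x,T)\le Cg(\varepsilon)f(T)$ for all $x\in U$ and all $T\ge1$.

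## 3 Inequivalence of fixed and moving exceptional sets

The algorithm of [10, Theorem 3.1 and Corollary 4.1] has a parameter $\alpha$, which we take to be an integer. It draws independent samples $y_1,y_2,\dots$ from $\mu$. For each power of two $K$, it devotes trials $K^{1+\alpha},\dots,(2K)^{1+\alpha}-1$ to a fresh run of Exp3 on $y_1,\dots,y_K$. We call this run a *stage* and write $n$ for its length.

We use Exp3 with its usual tuning [2]. It keeps importance-weighted estimates $\hat G_t(j)$ of the cumulative rewards, where reward means one minus cost. It plays the distribution $(1-\kappa)q_t+\kappa/K$, where $q_t(j)\propto\exp(\eta\hat G_{t-1}(j))$, $\eta=\kappa/K$, and $\kappa=\Theta(\sqrt{K\ln K/n})$.

For fixed $\varepsilon$, the convergence time stated in [10] is $\tilde O(\delta^{-2-2/\alpha})$. That bound is valid when $U$ may depend on $T$, but not under Definition 2.2.

**Theorem 3.1.** *Let $\mu$ be atomless, let $\alpha\ge7$ be an integer, and let $\varepsilon<1$. Every convergence time of this algorithm satisfies $\tau(\varepsilon,\delta)\ge(40\delta)^{-1-\alpha}$ along a sequence of values $\delta\to0$.*

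*Proof.* Fix a stage with $K$ large and put $h=n/(4K)$. Divide $\mathcal S$ into cells $E_1,\dots,E_{2K}$ of equal measure, and divide the stage into $2K$ windows of length $2h$. Strategies in $E_i$ cost $0$ in the first half of window $i$ and $1$ in its second half. All other costs, at all times, are $1/2$.

Let $T_i$ be the last trial of the first half of window $i$, and suppose it is the $t$-th trial of the stage. By then, strategy $x$ has earned reward $t/2+(h/2)\mathbf 1[x\in E_i]$ in the stage. The $K$ samples meet $E_i$ with probability at most $1/2$, so the best sample has expected reward at most $t/2+h/4$.

Given the samples, each $\hat G_t(j)$ is unbiased with variance at most $nK/\kappa$. Hence
$$\mathbf E\max_j\hat G_t(j)\le t/2+h/4+K\sqrt{n/\kappa}.$$
Jensen's inequality gives
$$\sum_{s\le t}\langle q_s,\hat G_s-\hat G_{s-1}\rangle\le\frac1\eta\ln\Big(\frac1K\sum_je^{\eta\hat G_t(j)}\Big)\le\max_j\hat G_t(j).$$
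The algorithm's expected reward exceeds the expectation of the left side by at most $\kappa n$. Therefore $R(x,T_i)\ge h/4-O((Kn)^{3/4})$ for $x\in E_i$.

Since $h=\Theta(K^\alpha)$, $Kn=\Theta(K^{2+\alpha})$ and $\alpha>6$, this is at least $h/5$ for large $K$. Also $K^{1+\alpha}\le T_i\le2n$. With $\delta=1/(40K)$, *every* strategy $x$ thus has $R(x,T)\ge\delta T$ for some $T\ge(40\delta)^{-1-\alpha}$. ∎

The existence of anytime algorithms in the sense of Definition 2.2 is unaffected. It follows, for example, from Corollary 4.2.

## 4 Construction of algorithms with small uniform regret

Fix a horizon $n$. Call a sequence $a=(a_1,a_2,\dots)$ *admissible* if it is positive, nondecreasing and unbounded, and $a_j/j^2$ is nonincreasing. Put
$$J=\{j:a_j\le n\},\qquad B=\sum_{j\in J}\frac n{a_j}.$$
For $M>0$ and $d>\frac34M$, let
$$\varphi_M(d)=\frac n{\big(d-\frac34\max\{M,d\}\big)^2}.$$
This function of $d$ is continuous and strictly decreasing from $\infty$ to $0$. It satisfies
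$$\varphi_{\max\{M,d\}}=\varphi_M\quad\text{on }[d,\infty).\tag{4.1}$$

**Definition 4.1. ($\mathsf{RATCHET}(n,a)$)** Draw independent samples $y=(y_1,y_2,\dots)$ from $\mu$. Only those with index in $J$ are used; if $J$ is empty, play arbitrarily. Set $H_0(j)=M_{-1}(j)=a_j$ for $j\in J$. For $t=0,\dots,n$, do the following.

1. Find the unique $\Lambda_t<\min_j\big(H_t(j)-\frac34M_{t-1}(j)\big)$ for which the numbers $d_t(j)=H_t(j)-\Lambda_t$ satisfy $\sum_{j\in J}\varphi_{M_{t-1}(j)}(d_t(j))=1$.
2. Set $M_t(j)=\max\{M_{t-1}(j),d_t(j)\}$ and $p_{t+1}(j)=\varphi_{M_t(j)}(d_t(j))$. By (4.1), $p_{t+1}$ is a probability distribution.
3. If $t<n$, draw $j_{t+1}$ from $p_{t+1}$ and play $y_{j_{t+1}}$. Set $H_{t+1}=H_t+\ell_{t+1}$, where
$$\ell_{t+1}(j)=\frac{a_j}n+\mathbf 1[j=j_{t+1}]\,\frac{c_{t+1}(y_j)}{p_{t+1}(j)}.$$

Think of $\Lambda_t$ as a proxy for the algorithm's cost, and of $d_t(j)$ as its estimated lead over $y_j$. By construction,
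$$d_t(j)>\tfrac34M_t(j)\ge\tfrac34d_s(j)>0\qquad(0\le s\le t\le n).\tag{4.2}$$
Also $\Lambda_{t-1}\le\Lambda_t<H_t(j)$ and $p_{t+1}(j)\ge n/d_t(j)^2$. By induction, all these variables are bounded in terms of $n$ and $a$, so the expectations below exist.

**Theorem 4.1. (Maximal inequality)** *There is an absolute constant $C$ such that, for every probability space, horizon $n$, admissible $a$, oblivious adversary and $\varepsilon\in(0,1]$, the algorithm $\mathsf{RATCHET}(n,a)$ satisfies*
$$\mu\Big\{x:\ \max_{T\le n}R(x,T)>20B+C\,a_{\lceil1/\varepsilon\rceil}\Big\}<\varepsilon.$$

*Proof.* We take $C\ge1$. Since regret is at most $n$, we may assume $a_1\le n$ and $20B\le n$. Let $V_t=\mathbf E[\Lambda_t\mid y]$.

**Claim 4.1.** *For $0\le t\le n$, we have $\mathbf E\big[\sum_{s\le t}c_s(x_s)\mid y\big]\le V_t+20B$.*

*Proof.* Put $\Phi_M(d)=\int_d^\infty\varphi_M(u)\,du$ and
$$\Psi_t(\Lambda)=\sum_{j\in J}\Phi_{M_{t-1}(j)}(H_t(j)-\Lambda)-\Lambda.$$
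This function is convex and its derivative vanishes at $\Lambda_t$. So $P_t=\Psi_t(\Lambda_t)$ is its minimum. By (4.1),
$$P_t=\sum_{j\in J}\Phi_{M_t(j)}(d_t(j))-\Lambda_t\ge-\Lambda_t.$$
Moreover $P_0\le\Psi_0(0)=16B$, and $P_t\le\Psi_t(\Lambda_{t-1})$ for $t\ge1$.

Fix $t\ge1$ and $j\in J$. Abbreviate $M=M_{t-1}(j)$, $d=d_{t-1}(j)$, $z=d-\frac34M$, $p=p_t(j)=n/z^2$, $\ell=\ell_t(j)$ and $c=c_t(y_j)$. For $u\ge0$ we have $\varphi_M(d+u)\ge n/(z+u)^2$. The contribution of $j$ to $\Psi_t(\Lambda_{t-1})-P_{t-1}$ is therefore
$$\Phi_M(d+\ell)-\Phi_M(d)\le-\frac{n\ell}{z(z+\ell)}\le-p\ell+\frac{p\ell^2}z.$$
Take expectations over the draw of $j_t$. The mean of $p\ell$ is $pc+pa_j/n$. The mean of $p\ell^2$ is $c^2+2pca_j/n+p(a_j/n)^2\le4$. By the arithmetic-geometric mean inequality,
$$\frac4z=4\sqrt{\frac pn}\le\frac{pa_j}n+\frac4{a_j}.$$
So $j$ contributes at most $-pc+4/a_j$ in expectation. Summing over indices and trials gives
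$$\mathbf E[P_t\mid y]\le16B-\mathbf E\Big[\sum_{s\le t}c_s(x_s)\,\Big|\,y\Big]+4B.$$
Together with $P_t\ge-\Lambda_t$, this proves the claim. ∎

**Claim 4.2.** *Let $Y_t(j)=L_t(y_j)-V_t$. For every $j\ge1$ and $0\le s\le t\le n$,*
$$Y_t(j)\ge\tfrac34Y_s(j)^+-5a_j.$$

*Proof.* Let $j\in J$. Since the adversary is independent of $y$,
$$\mathbf E[d_t(j)\mid y]=Y_t(j)+a_j(1+t/n).$$
Taking conditional expectations in (4.2) gives $Y_t(j)+2a_j\ge\frac34Y_s(j)^+$.

The case $j=1$ shows that $V_t\le3n$, and Claim 4.1 shows that $V_t\ge-n$. Hence $-3n\le Y_t(j)\le2n$ for all $j$ and $t$. This implies the claim for $j\notin J$, where $a_j>n$. ∎

We return to Theorem 4.1. Let $v_t=\mathbf EV_t$ and $m=\lceil1/\varepsilon\rceil$. For $\lambda>0$, define
$$A=\Big\{x:\max_{0\le t\le n}\big(v_t-L_t(x)\big)\ge\lambda\Big\}.$$
By Claim 4.1, every $x\notin A$ has regret less than $20B+\lambda$ at all times up to $n$. It suffices to show that $\mu(A)\ge\varepsilon$ implies $\lambda\le C_0a_m$ for an absolute constant $C_0$; we may then take $C=C_0+1$. Assume, therefore, that $\mu(A)\ge\varepsilon$.

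The idea is to order the strategies of $A$ by the time at which they reach level $\lambda$. When one group reaches that level, the next group must still be far below it, since otherwise the algorithm would outperform its own expectation. But the algorithm profits from the next group's rise and retains most of the profit. This forces later groups to lie exponentially far below the level, which is impossible with bounded costs.

Define
$$W_t=v_t-V_t-\lambda,\qquad D_t(x)=\big(\lambda-v_t+L_t(x)\big)^+.$$
Then $\mathbf EW_t=-\lambda$. For $x\in A$, let $\sigma(x)$ be the first $t$ with $D_t(x)=0$. Whenever $y_j\in A$ and $s\le t\le\sigma(y_j)$, we have
$$W_t+D_t(y_j)\ge\tfrac34\big(W_s+D_s(y_j)\big)^+-5a_j.\tag{4.3}$$
To see this, note that $W_t+D_t(y_j)\ge Y_t(j)$, with equality at times before $\sigma(y_j)$. For $s<t$, inequality (4.3) thus follows from Claim 4.2. For $s=t$, the number $u=W_t+D_t(y_j)$ is at least $-5a_j$, which implies $u\ge\frac34u^+-5a_j$.

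We may assume that $\mu$ is atomless, by giving each strategy an independent uniform label that both players ignore. Then we can choose disjoint sets $A_1,A_2,\dots\subseteq A$ with
$$\mu(A_i)=\frac\varepsilon{i(i+1)},\qquad \sigma(x)\le\sigma(x')\ \text{ for }x\in A_i,\ x'\in A_{i+1}.$$
Let $N_i$ be the first index $j$ with $y_j\in A_i$. Put $\xi_i=y_{N_i}$ and $s_i=\sigma(\xi_i)$. Conditioning on which set contains each sample shows that the $\xi_i$ are independent, with laws $\mu(\cdot\mid A_i)$.

The variable $N_i$ is geometric, so $\mathbf EN_i^2\le2/\mu(A_i)^2\le8i^4m^2$. Admissibility gives $a_j\le a_m(1+j^2/m^2)$. Hence
$$5\,\mathbf Ea_{N_i}\le e_i:=45\,i^4a_m.$$

Put $w_i=\mathbf EW_{s_i}$ and $b_i=\mathbf ED_{s_i}(\xi_{i+1})$. We apply (4.3) three times and take expectations. First, $j=N_i$ and $s=t=s_i$ give
$$u_i:=w_i+e_i\ge0.$$
Second, $j=N_{i+2}$, $s=s_{i+1}$ and $t=s_{i+2}$ give
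$$w_{i+2}\ge\tfrac34(w_{i+1}+b_{i+1})-e_{i+2}.\tag{4.4}$$
Third, draw $\zeta$ from $\mu(\cdot\mid A_{i+1})$ independently of $y$, and take $j=N_{i+2}$, $s=s_i$ and $t=\sigma(\zeta)$. Independence gives $\mathbf EW_{\sigma(\zeta)}=-\lambda$. Also, $(\zeta,\xi_{i+2})$ has the same law as $(\xi_{i+1},\xi_{i+2})$. Dropping the nonnegative term $D_s$, we obtain
$$-\lambda+b_{i+1}\ge\tfrac34w_i-e_{i+2}.\tag{4.5}$$

Substitute (4.5) into (4.4). Since $e_i$ is increasing,
$$u_{i+2}\ge\tfrac34u_{i+1}+\tfrac9{16}u_i+\tfrac34(\lambda-3e_{i+2})\qquad(i\ge1).$$
The $w_i$ are bounded and the $e_i$ grow polynomially, so $Z=\sum_{i\ge3}(5/6)^iu_i$ is finite and nonnegative. Multiply the last inequality by $(5/6)^{i+2}$ and sum over $i\ge1$. Using $u_1,u_2\ge0$, we get
$$Z\ge\Big(\frac58+\frac{25}{64}\Big)Z+\frac34\sum_{i\ge3}(5/6)^i(\lambda-3e_i).$$
Since $\frac58+\frac{25}{64}>1$, the last sum is at most zero. That is,
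$$\lambda\le135\,a_m\,\frac{\sum_{i\ge3}i^4(5/6)^i}{\sum_{i\ge3}(5/6)^i}=:C_0a_m.\qquad∎$$

We will mostly use sequences $a_j=r\,g(\pi j)$, where $r,\pi>0$, the function $g$ is positive, nondecreasing and unbounded, and $g(u)/u^2$ is nonincreasing. These are admissible, and comparison with an integral gives
$$B\le\frac n{r\pi}\int_{\{u>0:\ g(u)\le n/r\}}\frac{du}{g(u)}.\tag{4.6}$$
Write $\bar u=\max\{1,u\}$. For example, take $r=\sqrt{n/\varepsilon}$, $\pi=\varepsilon$ and $g(u)=\bar u^2$. Then $\max_{T\le n}R(x,T)=O(\sqrt{n/\varepsilon})$ outside a set of measure $\varepsilon$. This is the order of the lower bound of [2] for $1/\varepsilon$ strategies at the single time $n$.

To remove the horizon, let *epoch* $k\ge0$ consist of trials $2^k,\dots,2^{k+1}-1$, and run a fresh copy of $\mathsf{RATCHET}$ with $n=2^k$ in each epoch. Let $R^*_k(x)$ be the largest regret accumulated over an initial segment of epoch $k$. Then
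$$R(x,T)\le\sum_{k:\,2^k\le T}R_k^*(x).\tag{4.7}$$
The following corollaries hold on every probability space.

**Corollary 4.1.** *If $f$ is a rate with $\sum_Tf(T)^{-2}<\infty$, then some algorithm has uniform regret $O(\varepsilon^{-1}\log^2(2/\varepsilon)f(T))$.*

*Proof.* By Cauchy condensation, the numbers $\theta_k=2^k/f(2^k)^2$ are summable. Put
$$\pi_k=c\sum_{l\ge0}\theta_l2^{-|k-l|/2},\qquad r_k=\sqrt{2^k/\pi_k},$$
with $c$ chosen so that $\sum_k\pi_k=1$. Since $\pi_k\ge c\theta_k$ and $\pi_{k+1}\le\sqrt2\,\pi_k$, we have $r_k\le f(2^k)/\sqrt c$ and $r_{k+1}\ge2^{1/4}r_k$.

In epoch $k$, use $a_j=r_kg(\pi_kj)$ with $g(u)=\bar u(2+\ln\bar u)^2$. As $\int_0^\infty du/g(u)=3/4$, inequality (4.6) gives $B\le r_k$. Theorem 4.1, applied with $\varepsilon\pi_k$ in place of $\varepsilon$, shows that
$$R_k^*(x)\le\big(20+Cg(2/\varepsilon)\big)r_k$$
outside a set of measure $\varepsilon\pi_k$. These sets have total measure at most $\varepsilon$. Since the $r_k$ grow geometrically, (4.7) completes the proof. ∎

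**Corollary 4.2.** *For each $\gamma\in(0,1)$, some algorithm has uniform regret $O(\varepsilon^{-\gamma}T^{1/(1+\gamma)})$.*

*Proof.* Let $\beta=(1+\gamma)/2$ and $Q_k=2^{k/(1+\gamma)}$. In epoch $k$, use $a_j=2^k(j/Q_k)^\beta$. Then $B=\sum_{j\le Q_k}(Q_k/j)^\beta\le Q_k/(1-\beta)$.

If $\varepsilon Q_k\le1$, then trivially $R_k^*\le2^k\le\varepsilon^{-\gamma}Q_k$. For the other epochs, put $\varepsilon_k=c\,\varepsilon(\varepsilon Q_k)^{\gamma/\beta-1}$. These numbers decrease geometrically, and their sum is at most $\varepsilon$ for a suitable $c=c(\gamma)>0$. Moreover,
$$a_{\lceil1/\varepsilon_k\rceil}\le2^k\Big(\frac2{\varepsilon_kQ_k}\Big)^\beta=(2/c)^\beta\varepsilon^{-\gamma}Q_k.$$
So outside a set of measure $\varepsilon$ we have $R_k^*=O(\varepsilon^{-\gamma}Q_k)$ for all $k$. Apply (4.7). ∎

**Corollary 4.3.** *Some algorithm has uniform regret $O(\varepsilon^{-1}\sqrt T\log(2T))$.*

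*Proof.* Play arbitrarily in epoch $0$. In epoch $k\ge1$, use $a_j=k2^{k/2}g(jk^{-3/2})$ with $g(u)=\bar u\sqrt{1+\ln\bar u}$. By (4.6),
$$B\le\sqrt{k2^k}\int_0^{2^k}\frac{du}{g(u)}=O(k2^{k/2}).$$
Let $k_0=\lceil\log_2(1/\varepsilon)\rceil$. The epochs before $k_0$ contain at most $2/\varepsilon$ trials. For $k\ge k_0$, put $\varepsilon_k=\varepsilon\sqrt{k_0}/(3k^{3/2})$. These numbers sum to at most $\varepsilon$, and
$$a_{\lceil1/\varepsilon_k\rceil}\le k2^{k/2}g\Big(\frac6{\varepsilon\sqrt{k_0}}\Big)=O(k2^{k/2}/\varepsilon).$$
Apply Theorem 4.1 and (4.7). ∎

The last corollary shows why the lower bound of the next section needs a non-discrete measure, changing costs and a single exceptional set.

**Corollary 4.4.** *One algorithm has all of the following properties against oblivious adversaries.*

1. *If $\mu(\{x\})>0$, then $R(x,T)=O(\sqrt T/\mu(\{x\})^2)$.*
2. *If the function $\mathbf Ec_t(\cdot)$ does not depend on $t$, then $\sup_TR(x,T)/\sqrt T<\infty$ for almost every $x$.*
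3. *For each $T$ and $\varepsilon$, we have $R(x,T)=O(\sqrt T/\varepsilon^2)$ outside a set of measure $\varepsilon$ that may depend on $T$.*

*Proof.* Use $a_j=j^22^{k/2}$ in epoch $k$. For an absolute constant $C'$, the set $X_k(\varepsilon)=\{R_k^*>C'2^{k/2}/\varepsilon^2\}$ has measure less than $\varepsilon$. It therefore contains no point of mass $\varepsilon$, which gives part 1.

In part 2, each $R_k^*(x)$ is a nonincreasing function of $\mathbf Ec_1(x)$. For fixed $\varepsilon$, the sets $X_k(\varepsilon)$ are thus totally ordered by inclusion, and their union has measure at most $\varepsilon$. Apply (4.7) and let $\varepsilon\to0$.

For part 3, let $T$ lie in epoch $k$. Exclude the sets $X_l(c\varepsilon2^{-(k-l)/8})$ for $l\le k$, where $c=1-2^{-1/8}$, and apply (4.7). ∎

## 5 Non-existence of algorithms with faster rates

Corollary 4.1 spends a summable amount of measure on the epochs. We now show that any faster rate lets the adversary defeat the algorithm on independent sets whose measures are not summable.

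**Theorem 5.1.** *Let $\mu$ be atomless and let $f$ be a rate with $\sum_Tf(T)^{-2}=\infty$. For every algorithm there is an oblivious adversary such that $\limsup_TR(x,T)/f(T)=\infty$ for almost every $x$.*

*Proof.* By Cauchy condensation, replacing $f(T)$ with $\max\{f(T),\sqrt T\}$ preserves divergence. By the Abel–Dini theorem, so does multiplying $f(T)$ by $\big(1+\sum_{t\le T}f(t)^{-2}\big)^{1/2}$, a factor that increases to infinity. It therefore suffices to assume $f(T)\ge\sqrt T$ and prove that the upper limit is positive almost everywhere.

Put $T_{-1}=0$, and for $i\ge0$ let $T_i$ be the number of $T$ with $f(T)\le2^i$. *Phase* $i$ consists of the trials in $(T_{i-1},T_i]$. Its length $n_i$ is at most $4^i$. Since $f>2^{i-1}$ throughout phase $i$, we have $\sum_in_i4^{-i}=\infty$.

Call phase $i$ *active* if $n_i\ge2^i$. The inactive phases contribute at most $2$ to this series. For active $i$, put
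$$m_i=\Big\lceil\frac{16\cdot4^i}{n_i}\Big\rceil,\qquad\delta_i=\frac{2^i}{8n_i}.$$
Then $\delta_i\le1/8$ and $16\le m_i\le17\cdot4^i/n_i$. In particular, $\sum_{i\text{ active}}1/m_i=\infty$.

Since $\mu$ is atomless, there are mutually independent partitions $\mathcal P_i$ of $\mathcal S$, one for each active phase, such that $\mathcal P_i$ has $m_i$ cells of equal measure. We will select one cell $E_i\in\mathcal P_i$ deterministically. For inactive phases, set $E_i=\emptyset$ and $\delta_i=0$.

Let $\omega_1,\omega_2,\dots$ be independent and uniform in $[0,1]$. In phase $i$ the adversary uses
$$c_t(x)=\begin{cases}1&\text{if }\omega_t<\frac12-\delta_i\mathbf 1[x\in E_i],\\0&\text{otherwise.}\end{cases}$$

**Claim 5.1.** *Let phase $i$ be active and suppose the earlier cells have been selected. Then $E_i$ can be selected so that the expected number of plays in $E_i$ during phase $i$ is at most $n_i/8$.*

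*Proof.* Consider the law of the algorithm's seed and its observations through time $T_i$. Denote it by $\mathbf P_E$ when $E_i=E$, and by $\mathbf P_0$ when $E_i$ is empty. Let $N_E$ count the plays in $E$ during phase $i$.

Some cell $E\in\mathcal P_i$ has $\mathbf E_0N_E\le n_i/m_i\le n_i/16$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_E)=-\tfrac12\ln(1-4\delta_i^2)\,\mathbf E_0N_E\le\frac{4\delta_i^2n_i}{m_i}\le\frac1{256}.$$
By Pinsker's inequality, the two laws are within $1/16$ in total variation. Since $0\le N_E\le n_i$, it follows that $\mathbf E_EN_E\le n_i/8$. ∎

Select the cells successively by Claim 5.1. They depend on the algorithm but not on its seed, so the adversary is oblivious.

Let $i$ be active. The algorithm's expected cost through time $T_i$ is at least
$$\frac{T_i}2-\sum_{l\le i}\frac{\delta_ln_l}8\ge\frac{T_i}2-\frac{2^i}{32}.$$
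Every $x\in E_i$ has $L_{T_i}(x)\le T_i/2-2^i/8$. Hence
$$R(x,T_i)\ge\tfrac3{32}\,2^i\ge\tfrac3{32}f(T_i)\qquad(x\in E_i).$$
The sets $E_i$ are independent under $\mu$, and their measures have infinite sum. By the second Borel–Cantelli lemma, almost every $x$ lies in infinitely many of them. ∎

The remaining bound uses only one time $T$. It is the exploration argument of [10, 11, 14], included for completeness.

**Theorem 5.2.** *Let $\mu$ be atomless, let $f$ be a rate, and let $\gamma>0$. If some algorithm has uniform regret $O(\varepsilon^{-\gamma}f(T))$, then $f(T)=\Omega(T^{1/(1+\gamma)})$.*

*Proof.* Let $C$ be the constant in Definition 2.3, and fix $T$. Let the cost always be $1/2$ on a set $G$ of measure $1/2$, and $1$ elsewhere. The guarantee with $\varepsilon=1/4$ applies to some $x\in G$. So the expected number of plays outside $G$ by time $T$ is at most $2C4^\gamma f(T)$.

Split the complement of $G$ into $m=\lceil8C4^\gamma f(T)\rceil$ cells of equal measure. Some cell $E$ is played by time $T$ with probability at most $1/4$. Lowering the cost of $E$ to $0$ does not change this probability, and it makes $R(x,T)\ge3T/8$ on $E$. The guarantee with $\varepsilon=1/(4m)$ applies to some $x\in E$. Therefore
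$$3T/8\le C(4m)^\gamma f(T)=O\big(f(T)^{1+\gamma}\big).\qquad∎$$

Theorem 1.1 is the combination of Theorem 5.1 and Corollary 4.1. In Theorem 1.2, part 1 follows from Corollary 4.2 and Theorem 5.2. Parts 2 and 3 follow from Corollaries 4.1 and 4.3 together with Theorem 5.1.
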